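# MAXIMAL EXISTENCE THEOREMS FOR SYSTEMS OF GENERALIZED SET-VALUED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each problem in Peng's system of generalized set-valued equilibrium problems has its own upper semicontinuous compact-valued parameter mapping. Solvability requires a further condition on these mappings, such as convex or acyclic values. We classify the conditions that can serve, among those imposed on each mapping separately and preserved by composition with continuous maps on the right. Under the usual continuity, partial diagonal quasiconvexity and coercivity assumptions, such a condition guarantees a solution for every index set if and only if it makes all the mappings essential for one common theory: rational cohomology, mod $p$ cohomology, or a Morava $K$-theory. For parameter sets of dimension at most $d$, where $d\ge2$, the maximal existence theorems correspond bijectively to $\mathbb Q$, the fields $\mathbb F_p$, and the Morava $K$-theories of height $n\ge 1$ at $p$ with $2p^n\le d$. For $d=1$ there is exactly one.

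## 1. Introduction

All convex sets below are nonempty and lie in Hausdorff locally convex spaces. Fix an index set $I$. For $i\in I$, let $X_i$ be a convex set, $Y_i$ a compact convex set and $Z_i$ a topological vector space, and put $X=\prod_iX_i$ and $Y=\prod_iY_i$. Let $C_i(x)\subset Z_i$, $x\in X$, be closed pointed convex cones with nonempty interior. Let $\Psi_i:X\times Y_i\times X_i\to2^{Z_i}$ be a set-valued mapping, and let $T_i:X\to2^{Y_i}$ be upper semicontinuous with nonempty compact values.

The system of generalized set-valued equilibrium problems (SGSEP), due to Peng [13], asks for $(\bar x,\bar y)\in X\times Y$ such that, for all $i\in I$,

$$\bar y_i\in T_i(\bar x),\qquad \Psi_i(\bar x,\bar y_i,z)\not\subset-\operatorname{int}C_i(\bar x)\quad\forall z\in X_i. \tag{1.1}$$

Write $O_i(z)=\{(x,y_i):\Psi_i(x,y_i,z)\subset-\operatorname{int}C_i(x)\}$. We use three assumptions, which follow from those of [13, Theorem 3.1].

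**(A1)** Every $O_i(z)$ is open in $X\times Y_i$.

**(A2)** If $z_1,\dots,z_n\in X_i$ and $x_i\in\operatorname{Co}\{z_1,\dots,z_n\}$, then $(x,y_i)\notin\bigcap_kO_i(z_k)$ for all $y_i\in Y_i$. This is partial diagonal quasiconvexity.

**(A3)** There are nonempty compact sets $A_i\subset X_i$ and compact convex sets $D_i\subset X_i$ with the following property. For each $x\in X$ outside $A=\prod_iA_i$, there are $i\in I$ and $z\in D_i$ with $\{x\}\times T_i(x)\subset O_i(z)$.

Something more must be required of the $T_i$. The statement of [13, Theorem 3.1] omits the convexity of their values, which its proof uses. To see that the omission matters, take one problem with $X=Y=[0,1]$, $C(x)=[0,\infty)$ and $\Psi(x,y,z)=\{(x-y)(z-x)\}$. Let $T(x)$ be $\{1\}$, $\{0,1\}$ or $\{0\}$ according as $x<1/2$, $x=1/2$ or $x>1/2$. A solution would be a fixed point of $T$, and there is none.

Several additional conditions are familiar from fixed point theory and game theory.

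(i) The values may be assumed convex, so that Fan's theorem [6] applies.

(ii) The values may be assumed contractible, or acyclic over a fixed field. This approach goes back to Eilenberg and Montgomery [5] and Debreu [3]. See [7, 12] for compositions of such mappings and [2] for a recent treatment of generalized Nash games.

(iii) More generally, the projection of the graph onto the domain may be assumed homologically nontrivial. Conditions of this kind were used by Mertens [11] and, as a spanning property, by Simon, Spież and Toruńczyk [14]. Holsztyński [8, 9] related the underlying coincidence property of maps to cohomotopy and showed that it can be lost in products.

Each of these conditions is checked on one mapping at a time, without regard to the number of problems or the way they are coupled. We ask whether there is a weakest condition of this kind and, if not, which conditions cannot be weakened.

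Theorem 3.3 shows that every such condition implies a version of (iii) for a single theory from an explicit list. The list contains the Morava $K$-theories as well as ordinary cohomology. Theorem 4.3 identifies the maximal classes of mappings for every bound on $\dim Y_i$. A weakest condition exists in dimension one and in no higher dimension, and ordinary cohomology gives all the maximal classes exactly up to dimension three. Theorem 4.4 shows that the question cannot be decided by testing systems of any fixed size.

The existence half of the argument is the usual degree argument behind (iii). The converse rests on the nilpotence theorem of Devinatz, Hopkins and Smith [4, 10].

## 2. Basic definitions

A *usco mapping* is an upper semicontinuous mapping $T:W\to2^Y$ with nonempty compact values, where $W$ is convex and $Y$ is compact and convex. The word *map* is reserved for continuous single-valued mappings.

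**Definition 2.1.** A *class* is a collection $\mathcal T$ of usco mappings such that $Tg=T\circ g\in\mathcal T$ whenever $T\in\mathcal T$ and $g$ is a map from a convex set into the domain of $T$. The class is *sufficient* if every SGSEP that satisfies (A1)–(A3) and has all $T_i$ in $\mathcal T$ is solvable.

For a prime $p$ and $1\le n<\infty$, let $K(p,n)$ be the Morava $K$-theory of height $n$ at $p$. Its coefficient ring is $\mathbb F_p[v_n^{\pm1}]$, with $|v_n|=2p^n-2$. For example, $K(2,1)$ is complex $K$-theory mod 2. Put $K(p,\infty)=H\mathbb F_p$ and

$$\mathcal K=\{H\mathbb Q\}\cup\{K(p,n):p\text{ prime},\ 1\le n\le\infty\}.$$

We need the following facts; see [10, 15].

**(F1)** The coefficients of each $K\in\mathcal K$ form a graded field. On finite complexes, $K$-cohomology is dual to $K$-homology, and the Künneth map is an isomorphism.

**(F2)** Let $n<\infty$. The first possible differential in the Atiyah–Hirzebruch spectral sequence for $K(p,n)$ has length $2p^n-1$. It is a unit multiple of $v_nQ_n$, where $Q_n$ is the Milnor operation. The connective cover $k$ of $K(p,n)$ lies in a cofibre sequence $\Sigma^{2p^n-2}k\to k\to H\mathbb F_p$.

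**(F3)** (Nilpotence theorem [10, Theorem 3].) Let $f$ be a map from a finite spectrum to a $p$-local spectrum. If $f$ is zero in rational homology and in $K(p,n)$-homology for all $1\le n\le\infty$, then some smash power of $f$ is null.

Cohomology of a compact Hausdorff space is understood in the Čech sense: write the space as an inverse limit of finite polyhedra and take the direct limit of their cohomology groups. By (F1), external products of nonzero $K$-cohomology classes are then nonzero. Also, a map to a sphere which is zero in reduced $K$-cohomology factors, up to homotopy, through a map from a finite polyhedron with the same property.

A *cube* is a set $B=[-1,1]^m$ with $m\ge1$. For a usco mapping $R:B\to2^Y$, let $\Gamma(R)\subset B\times Y$ be its graph, and let $\partial\Gamma(R)$ be the part of the graph over $\partial B$. Projection induces a pointed map

$$c(R):\Gamma(R)/\partial\Gamma(R)\longrightarrow B/\partial B=S^m. \tag{2.1}$$

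A pointed map is *stably null* if some suspension of it is null-homotopic. The fundamental class of a sphere, in homology or cohomology, is denoted by $\iota$.

**Definition 2.2.** Let $K\in\mathcal K$. A usco mapping $T:W\to2^Y$ is *$K$-essential* if $c(T\varphi)^*\iota\ne0$ in $K$-cohomology for every map $\varphi$ from a cube into $W$. These mappings form a class, denoted by $\mathcal E_K$.

Every map into a compact convex set is $K$-essential for all $K$, since (2.1) is then a homeomorphism. By the Vietoris–Begle theorem, a usco mapping whose values are acyclic over $\mathbb F=\mathbb Q$ or $\mathbb F_p$ is $H\mathbb F$-essential. This includes the convex-valued ones.

## 3. Existence results

We first relate solvability to smash products of the maps (2.1). Neither countability of $I$ nor metrizability is needed.

**Theorem 3.1.** *Let (A1)–(A3) hold. Assume that $\bigwedge_{j\in J}c(T_j\varphi)$ is not null-homotopic for any nonempty finite $J\subset I$ and any map $\varphi$ from a cube into $X$. Then the SGSEP has a solution. In particular, $\mathcal E_K$ is sufficient for every $K\in\mathcal K$.*

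*Proof.* The last assertion follows from the first, because external products of nonzero $K$-cohomology classes are nonzero.

Suppose that there is no solution. Then $X\times Y$ is covered by the open sets

$$\{(x,y):y_i\notin T_i(x)\},\qquad\{(x,y):(x,y_i)\in O_i(z)\}\qquad(i\in I,\ z\in X_i). \tag{3.1}$$

*Case 1: every $X_i$ is compact.* Choose a finite subcover, and let $J$ be the set of indices occurring in it. We may regard it as a cover of $X\times Y_J$, where $Y_J=\prod_{j\in J}Y_j$. Take a subordinate partition of unity, and let $\mu_1,\dots,\mu_r$ be the functions belonging to the sets of the second kind, given by $O_{j_1}(z_1),\dots,O_{j_r}(z_r)$. Their sum equals 1 on the compact set

$$G=\{(x,y)\in X\times Y_J:y_j\in T_j(x)\text{ for all }j\in J\}.$$

Define $f:X\times Y_J\to X$ by

$$f_i(x,y)=x_i+\sum_{k:\,j_k=i}\mu_k(x,y)(z_k-x_i).$$

Suppose that $f(x,y)=x$ at a point of $G$, and choose $j$ with $\sum_{k:\,j_k=j}\mu_k(x,y)>0$. Then $x_j$ is a convex combination of points $z_k$ with $(x,y_j)\in O_j(z_k)$, contrary to (A2). Thus $f(x,y)\ne x$ on $G$.

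By compactness, some neighborhood $V$ of $0$ contains none of the vectors $x-f(x,y)$ with $(x,y)\in G$. Take a Schauder projection $s$ of $X$ into a polytope in $X$, with $s(x)-x\in V$ for all $x$. Then

$$s(f(x,y))\ne x\qquad\text{for all }(x,y)\in G. \tag{3.2}$$

The polytope embeds in the interior of a cube $B$ as a retract of $B$. Hence $s=\varphi h$ for maps $h:X\to\operatorname{int}B$ and $\varphi:B\to X$.

Put $\Omega=\prod_{j\in J}\Gamma(T_j\varphi)\subset B^J\times Y_J$, and let $\partial\Omega$ be its part over $\partial(B^J)$. Fix $j_0\in J$. For $(b,y)\in\Omega$, let $H(b,y)\in\operatorname{int}B^J$ be the point all of whose components equal $h(f(\varphi(b_{j_0}),y))$. If $H(b,y)=b$, then all $b_j$ coincide and $(\varphi(b_{j_0}),y)$ violates (3.2). So $H(b,y)\ne b$ on $\Omega$.

Move $b$ along the ray from $H(b,y)$ through $b$ until it reaches $\partial(B^J)$. This homotopy is stationary on $\partial\Omega$. Therefore the projection $\Omega/\partial\Omega\to B^J/\partial(B^J)$ is null-homotopic. This projection is $\bigwedge_{j\in J}c(T_j\varphi)$, a contradiction.

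*Case 2: the $X_i$ are arbitrary.* Cover $A\times Y$ by finitely many of the sets (3.1). Let $\Lambda_i$ be the convex hull of $D_i$ and the finitely many points $z\in X_i$ used with index $i$. It is compact. By Case 1, the system restricted to $\prod_i\Lambda_i$ has a solution $(x,y)$. The finite cover excludes $x\in A$, and (A3) excludes $x\notin A$. This contradiction finishes the proof. □

**Theorem 3.2.** *Let $R_i:B_i\to2^{Y_i}$, $1\le i\le N$, be usco mappings on cubes, and suppose that $\bigwedge_ic(R_i)$ is stably null. Then there is an unsolvable SGSEP with $I=\{1,\dots,N\}$ which satisfies (A1)–(A3) and has $T_i=R_ig_i$ for suitable maps $g_i$. It can be chosen to consist of scalar generalized variational inequalities on finite-dimensional compact sets $X_i$.*

*Proof.* For a cube $B_0$, put

$$B'=B_0\times B_1\times\dots\times B_N,\qquad\Omega'=\{(b,y)\in B'\times Y:y_i\in R_i(b_i),\ 1\le i\le N\}.$$

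As before, $\partial$ denotes the part over the boundary of the cube. If $\dim B_0$ is large enough, the projection $\Omega'/\partial\Omega'\to B'/\partial B'$ is null-homotopic.

Let $B=B'\times[-1,1]$ and $\Omega=\Omega'\times[-1,1]$, regarded as a subset of $B\times Y$. Let $q:\partial B\to B'/\partial B'$ collapse everything outside the open top face. This is a homotopy equivalence. The null-homotopy is an extension of $q\circ\mathrm{pr}:\partial\Omega\to B'/\partial B'$ over $\Omega$. Composing it with a homotopy inverse of $q$ and applying Borsuk's homotopy extension theorem, we obtain a map

$$\rho:\Omega\to\partial B,\qquad\rho(b,y)=b\ \text{ on }\partial\Omega.$$

If $-\rho(b,y)=b$, then $b\in\partial B$ and hence $b=-b$, which is impossible. By Tietze's theorem, $-\rho$ therefore extends to a map $h:B\times Y\to B$ with

$$h(b,y)\ne b\qquad\text{for all }(b,y)\in\Omega. \tag{3.3}$$

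Property (3.3) survives small uniform perturbations of $h$. By the Stone–Weierstrass theorem, followed by truncation of the coordinates to $[-1,1]$, we may assume that

$$h(b,y)=h'(b,\pi_1y_1,\dots,\pi_Ny_N).$$

Here $h'$ is a map into $B$, and the $\pi_i$ are continuous linear maps into Euclidean spaces.

Take $X_1=B\times\pi_1Y_1$ and $X_i=\pi_iY_i$ for $i>1$, and write $x=(b,w_1,\dots,w_N)$. Define

$$T_i(x)=R_i(b_i),\qquad a_1(x,y_1)=(h'(x),\pi_1y_1),\qquad a_i(x,y_i)=\pi_iy_i\quad(i>1).$$

Let $Z_i=\mathbb R$, $C_i(x)=[0,\infty)$ and

$$\Psi_i(x,y_i,z)=\{\langle x_i-a_i(x,y_i),\,z-x_i\rangle\}.$$

These functions are continuous, are affine in $z$, and vanish at $z=x_i$. Since $X$ is compact, (A1)–(A3) hold. At a solution, the choice $z=a_i(x,y_i)$ gives $x_i=a_i(x,y_i)$ for every $i$. Then $(b,y)\in\Omega$ and $b=h(b,y)$, contrary to (3.3). □

We can now describe all sufficient classes.

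**Theorem 3.3.** *For a class $\mathcal T$, the following are equivalent.*

(a) *$\mathcal T$ is sufficient.*

(b) *Every SGSEP satisfying (A1)–(A3), with $I$ finite, all $X_i$ compact and finite-dimensional, and all $T_i\in\mathcal T$, has a solution.*

(c) *$\mathcal T\subset\mathcal E_K$ for some $K\in\mathcal K$.*

*Proof.* Theorem 3.1 shows that (c) implies (a), and (a) contains (b).

Suppose that (c) fails. For each $K\in\mathcal K$, there is then a mapping $R_K\in\mathcal T$ on a cube with $c(R_K)^*\iota=0$ in $K$-cohomology. Up to homotopy, $c(R_K)$ factors through a map $f_K:P_K\to S^{m_K}$, where $P_K$ is a finite polyhedron and $f_K$ is zero in reduced $K$-cohomology. We claim that finitely many of these maps can be selected so that every theory in $\mathcal K$ vanishes on one of them.

First select $f_{H\mathbb Q}$. It is rationally zero, so its stable homotopy class has finite order $e$. It is therefore zero in $K(p,n)$-cohomology for all $n$ and all $p\nmid e$.

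Next, for each prime $p\mid e$, select $f_{H\mathbb F_p}$, and write it as $f:P\to S^m$. Put $M=\max(m,\dim P)$. If $2p^n-2>M$, the Atiyah–Hirzebruch spectral sequence identifies $K(p,n)$-cohomology in degree $m$ with $H^m(-;\mathbb F_p)$, naturally on complexes of dimension at most $M$. Thus $f$ is zero in $K(p,n)$-cohomology for all large $n$.

Only finitely many theories $K$ remain, and we select $f_K$ for each of them. This proves the claim.

Let $F$ be the smash product of the selected maps. By (F1), it is zero in reduced $K$-homology for every $K\in\mathcal K$. By (F3), there is $r\ge1$ such that the stable class of $F^{\wedge r}$ vanishes after localization at each prime dividing $e$. This class is also annihilated by $e$, because $f_{H\mathbb Q}$ is one of its factors. Hence it is zero.

The corresponding smash product of the maps $c(R_K)$, each repeated $r$ times, factors through $F^{\wedge r}$ and so is stably null. Theorem 3.2 now shows that (b) fails. □

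The same list governs collective fixed points, and hence conditions placed directly on the best-reply mappings of a game.

**Corollary 3.4.** *A class $\mathcal T$ is contained in some $\mathcal E_K$ if and only if the following holds. Whenever $Y=\prod_{i\in I}Y_i$ is a product of compact convex sets and each $T_i:Y\to2^{Y_i}$ is a map or a member of $\mathcal T$, there is $y\in Y$ with $y_i\in T_i(y)$ for all $i$.*

*Proof.* Let $\mathcal T\subset\mathcal E_K$, and suppose that there is no such point. By compactness, the conditions with indices in some finite set $J$ are already inconsistent. Put $X=Y$, and let $f(x,y)$ be obtained from $x$ by replacing $x_j$ with $y_j$ for $j\in J$. Then $f(x,y)\ne x$ on the set $G$ in the proof of Theorem 3.1, and the rest of Case 1 gives a contradiction.

If $\mathcal T$ lies in no $\mathcal E_K$, the proofs of Theorems 3.3 and 3.2 give $R_1,\dots,R_N\in\mathcal T$ and a map $h$ satisfying (3.3). The conditions $b=h(b,y)$ and $y_i\in R_i(b_i)$, $1\le i\le N$, are then inconsistent. □

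## 4. Maximal classes

It remains to compare the classes $\mathcal E_K$. For finite-dimensional targets this can be done through the complement of the graph.

Let $R:B\to2^Y$ be a usco mapping on an $m$-cube, with $Y\subset\mathbb R^d$. Put $U(R)=(B\times\mathbb R^d)\setminus\Gamma(R)$. Let $\ell:S^{d-1}\to U(R)$ be the inclusion of a large sphere in $\{0\}\times\mathbb R^d$ surrounding $\{0\}\times Y$.

**Lemma 4.1.** *Let $E$ be the sphere spectrum, $H\mathbb Z$, or a member of $\mathcal K$. There is an isomorphism*

$$\tilde E^m(\Gamma(R)/\partial\Gamma(R))\cong\tilde E_{d-1}(U(R))$$

*which takes $c(R)^*\iota$ to $\pm\ell_*\iota$.*

*Proof.* Let $D$ be a closed ball containing $Y$. The one-point compactification of $\operatorname{int}B\times\mathbb R^d$ is $S^{m+d}$. It contains the compact sets

$$\Gamma(R)/\partial\Gamma(R)\ \subset\ (B\times D)/(\partial B\times D)\simeq S^m.$$

The complement of the larger set is homotopy equivalent to $S^{d-1}$ through $\ell$. The complement of the smaller one is the interior of the manifold with boundary $U(R)$, and is homotopy equivalent to $U(R)$.

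Alexander duality [1, Part III] gives $\tilde E^m(S)\cong\tilde E_{d-1}(S^{m+d}\setminus S)$ for nonempty compact proper subsets $S$, naturally with respect to inclusions. Apply it to the inclusion above. □

We say that $K$ *detects* a map $g:S^{d-1}\to P$ if $g_*\iota\ne0$ in $\tilde K_{d-1}(P)$.

**Lemma 4.2.** *Let $d\ge2$, let $P$ be a finite polyhedron, and let $g:S^{d-1}\to P$ be a map that is not null-homotopic. There is a usco mapping $R$ from a cube $W$ to the unit ball of $\mathbb R^d$ with these properties.*

(1) *Some map $P\to U(R)$ carries $g$ to $\ell$, up to homotopy.*

(2) *For each map $\varphi$ from a cube into $W$, some map $U(R\varphi)\to P$ carries $\ell$ to $g$, up to homotopy.*

*In particular, $R$ is $K$-essential if and only if $K$ detects $g$.*

*Proof.* We may take $g$ simplicial. Let $M$ be its mapping cylinder, with free end $S^{d-1}\times\{1\}$. Define $\pi:M\to\mathbb R^d$ by $\pi(s,t)=ts$ and $\pi|_P=0$. Choose an embedding $j$ of $M$ in a cube $W$, and put

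$$N=(j,\pi)(M)\ \cup\ \bigl(W\times\{v:|v|\ge1\}\bigr).$$

The two pieces are closed absolute neighborhood retracts. They meet in a sphere which is a strong deformation retract of the second piece. Thus $N$ is an absolute neighborhood retract, and there is a homotopy equivalence $N\simeq P$ under which $\ell$ corresponds to $g$.

Let $U$ be an open neighborhood of $N$ in $W\times\mathbb R^d$ that retracts onto $N$. Define $R(w)=\{v:(w,v)\notin U\}$. Its graph is compact. If some $R(w)$ were empty, then $\ell$ would be null-homotopic in $U$ and hence in $N$, contrary to the assumption on $g$. So $R$ is a usco mapping, and $U(R)=U$.

The inclusion $N\subset U$ gives (1). The map $\varphi\times\mathrm{id}:U(R\varphi)\to U$, followed by the retraction, gives (2). The last assertion follows from Lemma 4.1. □

Let $\mathcal U_d$ be the class of usco mappings whose target $Y$ has dimension at most $d$, and let $\mathcal U_\infty$ be the class of all usco mappings. For $2\le d\le\infty$, put

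$$\mathcal K_d=\{H\mathbb Q\}\cup\{H\mathbb F_p:p\text{ prime}\}\cup\{K(p,n):n<\infty,\ 2p^n\le d\}.$$

**Theorem 4.3.**

(1) *The class $\mathcal U_1$ has a largest sufficient subclass. A usco mapping $T:W\to2^Y$ with $Y\subset\mathbb R$ belongs to it if and only if every path in $W\times\mathbb R$ from $W\times(-\infty,\min Y)$ to $W\times(\max Y,\infty)$ meets the graph of $T$.*

(2) *For $2\le d\le\infty$, the maximal sufficient subclasses of $\mathcal U_d$ are exactly the classes $\mathcal E_K\cap\mathcal U_d$ with $K\in\mathcal K_d$. They are pairwise distinct, and every sufficient subclass of $\mathcal U_d$ lies in one of them.*

*Proof.* (1) For every $K\in\mathcal K$, the map $\ell:S^0\to U(T\varphi)$ is nonzero in reduced $K$-homology exactly when its two points lie in different path components. This holds for all $\varphi$ exactly when the stated path condition holds. Now apply Lemma 4.1 and Theorem 3.3.

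(2) We first show that

$$\mathcal E_{K(p,n)}\cap\mathcal U_d\subset\mathcal E_{H\mathbb F_p}\qquad\text{if }d<2p^n<\infty. \tag{4.1}$$

Let $R$ be defined on a cube, with target in $\mathbb R^d$, and suppose that $\ell_*\iota=0$ in mod $p$ homology. This equality also holds in the path component $U_0$ of $U(R)$ containing $\ell$. By (F2), the class $\ell_*\iota\in\tilde k_{d-1}(U_0)$ then comes from $\tilde k_{d+1-2p^n}(U_0)$. This group is zero, since $d+1-2p^n\le0$ and $U_0$ is path connected. Hence $\ell_*\iota=0$ in $K(p,n)$-homology, and Lemma 4.1 gives (4.1).

By Theorem 3.3 and (4.1), every sufficient subclass of $\mathcal U_d$ lies in one of the listed classes, and all of these are sufficient. It remains to prove that none contains another. Let $K\ne K'$ belong to $\mathcal K_d$. By Lemma 4.2, it is enough to find a map from a sphere of dimension between $1$ and $d-1$ to a finite polyhedron that is detected by $K$ and not by $K'$. By (F1), detection can be tested in cohomology.

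For a prime $p$, let $L^r$ be the $r$-skeleton of the infinite lens space $B\mathbb Z/p$, with one cell in each dimension. Let $u$ generate $H^1(B\mathbb Z/p;\mathbb F_p)$, and let $t$ be its Bockstein. Then $Q_nu=t^{p^n}\ne0$. By (F2), the reduced spectral sequence of $L^{2p^n}$ behaves as follows.

- For $K(p,m)$ with $0\le n<m\le\infty$, it has no nonzero differentials, for dimensional reasons.
- For $K(p,n)$ with $n\ge1$, the class $u$ supports a nonzero differential, and the top class $t^{p^n}$ is a boundary.

*Case 1: $K=H\mathbb Q$ and $K'=K(p,m)$.* Use the self-map of $S^1$ of degree $p$.

*Case 2: $K=K(p,m)$, and $K'$ is rational or belongs to another prime.* Use the inclusion $S^1\to L^2$. It is detected by $K$, because $u$ survives. The reduced $K'$-homology of $L^2$ is zero.

*Case 3: $K=K(p,m)$ and $K'=K(p,n)$, with $n<m\le\infty$.* Use the inclusion $S^1\to L^{2p^n}$. It is detected exactly when $u$ survives, which happens for $K$ and not for $K'$.

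*Case 4: $K=K(p,n)$ and $K'=K(p,m)$, with $n<m\le\infty$.* Here $2p^n\le d$. Use the covering map

$$g:S^{2p^n-1}\to L^{2p^n-1}, \tag{4.2}$$

which attaches the top cell of $L^{2p^n}$. By the cofibre sequence, $g$ is detected exactly when the collapse $L^{2p^n}\to S^{2p^n}$ pulls $\iota$ back to zero. This means that $t^{p^n}$ is a boundary, which happens for $K$ and not for $K'$. □

The next result shows that Theorem 3.3(b) cannot be restricted to systems of bounded size, even when all $T_i$ come from one mapping with values in a disc.

**Theorem 4.4.** *For each integer $N\ge2$, there is a usco mapping $R$ from a cube to a disc with the following property. Among the systems satisfying (A1)–(A3) in which every $T_i$ has the form $Rg_i$, all those with $|I|<N$ are solvable, and one with $|I|=N$ is not.*

*Proof.* Let $P$ be obtained by attaching a 2-cell to $S^1$ with degree $2^N$. Let $g:S^1\to S^1\subset P$ have degree 2. It represents the nonzero element $2$ of $H_1(P;\mathbb Z)=\mathbb Z/2^N$. Take $R$ from Lemma 4.2.

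Let $\varphi$ be a map from an $m$-cube into the domain of $R$. By Lemmas 4.1 and 4.2(2), there is a homomorphism

$$\tilde H^m(\Gamma(R\varphi)/\partial\Gamma(R\varphi);\mathbb Z)\to\mathbb Z/2^N$$

sending $c(R\varphi)^*\iota$ to $\pm2$. A tensor product of $r<N$ such classes is sent to $\pm2^r\ne0$. The external product is injective on the tensor product of the cohomology groups, by the Künneth theorem and passage to direct limits. Hence the smash product of $r$ maps of the form $c(R\varphi)$ is not null-homotopic, and Theorem 3.1 applies.

Now use Lemma 4.1 for the sphere spectrum, together with Lemma 4.2(1). They show that the stable cohomotopy class of $c(R)$ has the form $2a$ with $2^Na=0$. The class of $c(R)^{\wedge N}$ is therefore $2^Na^{\wedge N}=0$. Theorem 3.2 gives an unsolvable system of $N$ problems. □

We end with the lowest-dimensional example in which no field of coefficients accounts for solvability.

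**Corollary 4.5.** *There is a usco mapping $R$ from a cube to the unit ball of $\mathbb R^4$ that is $K$-essential for $K=K(2,1)$ and for no other $K\in\mathcal K$. Every SGSEP satisfying (A1)–(A3), with all $T_i$ of the form $Rg_i$, has a solution.*

*Proof.* Let $g:S^3\to\mathbb{RP}^3$ be the covering (4.2) for $p=2$ and $n=1$. It is detected by $K(2,1)$ and by no $K(2,m)$ with $m>1$. Form $P$ by attaching a 4-cell to $\mathbb{RP}^3$ along $2g$.

The attaching map is zero in $K(2,1)$-homology, so the inclusion $\mathbb{RP}^3\subset P$ is injective in that theory. Hence $K(2,1)$ detects the composite $S^3\to P$. Twice this composite is null-homotopic, so no theory in which 2 is invertible detects it. Apply Lemma 4.2 and Theorem 3.1. □

**Remark 4.6.** Essentiality is a property of the whole graph. Any condition on the individual values $T(w)$ defines a class in the sense of Definition 2.1, so Theorem 3.3 applies to it. Thus every condition on the values that guarantees solvability of all systems satisfying (A1)–(A3) implies $K$-essentiality for one fixed $K\in\mathcal K$. We do not give a criterion, in terms of the values alone, for when this happens.
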